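# Bounded branch-and-bound trees for random machine-job assignment with controllable processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze best-bound branch-and-bound on the random instances of Aktürk, Atamtürk and Gürel. The number of machines, the cost exponent and the capacity factor $\kappa\in(0,1)$ are fixed, and the number $n$ of jobs grows. For $\kappa$ above an explicit threshold, the strong conic formulation is solved in an expected number of nodes bounded independently of $n$. Below the threshold it needs $n^{\Omega(1)}$ nodes with high probability. Above the threshold, with at least two machines, lowering the exponent of the indicator variable by a fixed $\varepsilon>0$ gives trees of size $e^{\Theta(\varepsilon n)}$ with high probability.

*Keywords:* Branch-and-bound; Perspective reformulation; Probabilistic analysis

## 1. Introduction

In machine-job assignment with controllable processing times, jobs are placed on capacitated machines, and a job may be shortened by $y$ time units at cost $ky^q$, where $q>1$. Aktürk, Atamtürk and Gürel [1] replace the epigraph constraint $y^q\le t$ by $y^q\le tx^{q-1}$, where $x$ is the assignment variable. This is a perspective reformulation (see also [2]).

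Their experiments contain two observations that the convex hull property does not explain. On one machine, the search trees of the strong formulation do not grow with the number of jobs. In contrast, the partial strengthening $y^3\le tx$ removes much of the root gap but still produces very large trees. We ask whether the first effect persists for arbitrarily many jobs, and how much of the exponent $q-1$ it requires.

We answer both questions for the instance generator of [1], with a fixed number $m$ of machines and a fixed capacity factor $\kappa\in(0,1)$. The results hold for best-bound search with any rule for choosing a fractional variable. There is an explicit threshold $\kappa_c\in(0,1)$, depending on $m$ and $q$, with the following properties.

* If $\kappa>\kappa_c$, the strong formulation has expected additive gap $O(1/n)$ and expected tree size $O(1)$ (Proposition 5).
* If $\kappa>\kappa_c$, and $m\ge2$ or $\kappa<1/2$, then the constraint $y^q\le tx^{q-1-\varepsilon}$ gives trees of size $e^{\Theta(\varepsilon n)}$ with high probability, provided $\varepsilon n/\ln n\to\infty$. The lower bound also covers arbitrary disjunctions and valid cuts in $(x,y)$ (Proposition 7).
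* If $\kappa<\kappa_c$, even the strong formulation needs $n^{\Omega(1)}$ nodes with high probability (Proposition 8).

Above the threshold, many jobs are only partly compressed, and together they absorb a rounding error at cost $O(1/n)$. Below it, the relaxation compresses every accepted job fully, and this cushion disappears.

Earlier probabilistic analyses concern mainly linear 0–1 programs. Gaps of order at most $\ln^2 n/n$ were established by Lueker [3] for the knapsack problem and by Dyer and Frieze [4] for generalized assignment. Goldberg and Marchetti-Spaccamela [5] give a matching lower bound for knapsack. For separable nonconvex problems, the Shapley–Folkman lemma bounds the duality gap by a constant [6], and Dey and Xu [7] show that smoothness can make it vanish asymptotically.

The closest work is that of Dey, Dubey and Molinaro [8], who prove that best-bound search solves random packing programs with a fixed number of constraints in polynomially many nodes. Borst et al. [9,10] extend this to other distributions and bound the tree size by $n^{O(m)}e^{O(\sqrt{nG})}$, where $G$ is the gap. We follow [8] in charging nodes to solutions of small reduced cost. A gap of $O(1/n)$ alone would still leave a polynomial bound, with one factor from a union bound over dual solutions and another from the depth of the tree. Propositions 1 and 3 remove these two factors.

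Section 2 introduces the formulations and their machine prices. Section 3 proves the constant bound, and Section 4 treats partial strengthening and tight capacities. Section 5 returns to the experiments of [1].

## 2. Problem definition

On machine $i$, job $j$ earns $h_{ij}$ and takes time $p_{ij}$. It can be compressed by $v\in[0,u_{ij}]$, where $u_{ij}<p_{ij}$, at cost $f_{ij}(v)=k_{ij}v^q$ with $k_{ij}>0$. Machine $i$ has capacity $c_i>0$. For $0\le\varepsilon\le q-1$ consider

$$
\begin{aligned}
\max\ &\sum_{i,j}(h_{ij}x_{ij}-k_{ij}t_{ij})\\
(\mathrm{MJ}_\varepsilon)\quad\text{s.t. }&\Lambda_i:=\sum_j(p_{ij}x_{ij}-y_{ij})\le c_i,\qquad \sum_i x_{ij}\le1,\\
&0\le y_{ij}\le u_{ij}x_{ij},\qquad y_{ij}^q\le t_{ij}x_{ij}^{q-1-\varepsilon},\\
&x_{ij}\in\{0,1\},\quad t_{ij}\ge0 .
\end{aligned}
$$

In the notation of [1], $\varepsilon=0$ gives the strong formulation CMJ2 and $\varepsilon=q-1$ gives the original one. The case $q=3$, $\varepsilon=1$ is CMJ2′. All have the same optimal value $z^*$. Writing $y_{ij}=x_{ij}v_{ij}$ and eliminating $t$, the continuous relaxation maximizes the concave function

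$$F_\varepsilon(x,y)=\sum_{i,j}\bigl(h_{ij}x_{ij}-x_{ij}^{1+\varepsilon}f_{ij}(v_{ij})\bigr)$$

over a polytope. Let $z_0$ be the maximum of $F_0$.

The algorithm solves relaxations exactly, selects an open node with the largest bound, and branches on any fractional $x_{ij}$. Let $T_\varepsilon$ be its number of nodes. Every branched node has value at least $z^*$, and every leaf is infeasible or has value at most $z^*$.

In the *random model* of [1], the quantities $h_{ij}$, $k_{ij}$, $p_{ij}$ and $u_{ij}/p_{ij}$ are independent and uniform on $[2,6]$, $[1,3]$, $[1,3]$ and $[0.2,0.8]$, respectively. Every capacity equals $\kappa m^{-2}\sum_{i,j}p_{ij}$. We fix $m\ge1$, $q>1$ and $0<\kappa<1$, and constants in statements about this model depend only on these. "With high probability" (whp) means with probability tending to one.

If machine time has price $s\ge0$, running job $j$ on machine $i$ costs

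$$g_{ij}(s)=\min_{0\le v\le u_{ij}}\{f_{ij}(v)+s(p_{ij}-v)\}.$$

The minimizer is $v_{ij}(s)=\min\{u_{ij},(s/(qk_{ij}))^{1/(q-1)}\}$. The processing time $w_{ij}(s)=p_{ij}-v_{ij}(s)$ is continuous and nonincreasing, and equals $g_{ij}'(s)$.

We regard rejection as an additional *option* $i=0$, with zero data and $x_{0j}=1-\sum_{i\ge1}x_{ij}$. For prices $\theta\in\mathbb R^m_+$ put $\pi_{0j}=0$ and

$$\pi_{ij}(\theta)=h_{ij}-g_{ij}(\theta_i),\qquad D(\theta)=\sum_i c_i\theta_i+\sum_j\max_{0\le i\le m}\pi_{ij}(\theta).$$

The function $D$ is convex, and $z_0=\min D$ by Lagrangian duality. Define the *reduced costs* $r_{ij}=\max_{l}\pi_{lj}-\pi_{ij}$, and let $b_{ij}(v)=f_{ij}(v)+\theta_i(p_{ij}-v)-g_{ij}(\theta_i)$, with $b_{0j}=0$. Every point of the relaxation satisfies

$$D(\theta)-F_0(x,y)=\sum_{i\ge0,\,j}x_{ij}\bigl(r_{ij}+b_{ij}(v_{ij})\bigr)+\sum_{i\ge1}\theta_i(c_i-\Lambda_i),\tag{1}$$

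and all terms on the right are nonnegative.

Unless stated otherwise, $r$ and $b$ are evaluated at the least-norm minimizer $\lambda$ of $D$. Since $g_{ij}'=w_{ij}$,

$$b_{ij}(v_{ij}(s))=\int_{\lambda_i}^{s}\bigl(w_{ij}(s')-w_{ij}(s)\bigr)\,ds'.\tag{2}$$

Fix a maximizer $(x^*,y^*)$ of $F_0$, with loads $\Lambda_i^*$. All terms of (1) vanish at this point. A job is *tied* if two of its options have zero reduced cost. An untied job has a unique *best option*, which it uses in $x^*$.

## 3. Bounded trees for the strong formulation

### 3.1. Counting assignments of small reduced cost

An *assignment* is a vector $\sigma\in\{0,\dots,m\}^n$, feasible or not. Let $N(\beta)$ count the assignments with $\sum_j r_{\sigma_jj}\le\beta$. For $\tau>0$,

$$N(\beta)\le e^{\tau\beta}Z(\tau),\qquad Z(\tau):=\prod_j\sum_{i=0}^m e^{-\tau r_{ij}}.\tag{3}$$

Suppose that the solution at every branched node satisfies $\sum x_{ij}r_{ij}\le\beta$, and that at most $d$ distinct variables are branched on. Then, as in [8],

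$$T_\varepsilon\le1+2dN(\beta).\tag{4}$$

Indeed, at a branched node give each job an option of least reduced cost in its support. This assignment is counted by $N(\beta)$ and respects the fixings of the node. The nodes whose fixings it respects lie on one path, which contains at most $d$ branched nodes.

The next proof makes $\lambda$ independent of the profits under examination. It is in the spirit of the isolation arguments of Beier and Vöcking [11].

**Proposition 1.** *Let the profits $h_{ij}$ be independent with densities at most $\phi$, and let all other data be fixed. Almost surely at most $m$ jobs are tied. Moreover, for $\tau,\beta>0$,*

$$\mathbb E Z(\tau)^2\le(m+1)^{2m}e^{5mn\phi/\tau},\qquad \mathbb E N(\beta)^2\le(m+1)^{2m}e^{\sqrt{40mn\phi\beta}}.$$

**Proof.** A tie expresses one profit of a job as a Lipschitz function of $\lambda$ and the other profits of that job. With $m+1$ tied jobs, $h$ lies in one of finitely many Lipschitz images of a subset of $\mathbb R^{mn-1}$. These are null sets.

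Put $\psi(r)=2e^{-\tau r}+e^{-2\tau r}$ for $r>0$ and $\psi(r)=0$ otherwise, so that $I:=\int\psi=5/(2\tau)$. An untied job contributes at most $\prod_i(1+\psi(r_{ij}))$ to $Z(\tau)^2$. Hence, almost surely,

$$Z(\tau)^2\le(m+1)^{2m}\sum_S Y_S .$$

Here $S$ ranges over sets of option-job pairs, and $Y_S=\prod_{(i,j)\in S}\psi(r_{ij})$ if all jobs occurring in $S$ are untied, and $Y_S=0$ otherwise.

Fix $S$ and let $S_0=\{j:(0,j)\in S\}$. If $Y_S\ne0$, each $j\in S_0$ has a best option $\sigma_j\ge1$ with $(\sigma_j,j)\notin S$. Fix one of the at most $m^{|S_0|}$ choices of these options. Form $\widetilde D$ from $D$ by deleting the options in $S$ from the maxima, and by keeping only option $\sigma_j$ for $j\in S_0$. The minimizers of $\widetilde D$ do not depend on

$$h_{ij}\quad((i,j)\in S,\ i\ge1),\qquad h_{\sigma_jj}\quad(j\in S_0),\tag{5}$$

because the first group is absent from $\widetilde D$ and the second enters additively.

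Suppose that $Y_S\neq0$ and that the best options are the chosen ones. Every deleted option then has positive reduced cost, so $\widetilde D=D$ near $\lambda$. By convexity, $\lambda$ is also the least-norm minimizer $\widetilde\lambda$ of $\widetilde D$. On this event we may therefore compute the reduced costs from $\widetilde\lambda$ and the maxima in $\widetilde D$.

Condition on all profits outside (5). This fixes $\widetilde\lambda$; if $\widetilde D$ has no minimizer, the event is empty. Drop the indicator of the event, and integrate over the first group in (5) and then over the second. Each integration removes one factor $\psi(\text{constant}\pm h)$ and contributes at most $\phi I$. Thus $\mathbb EY_S\le m^{|S_0|}(\phi I)^{|S|}$, and

$$\sum_S\mathbb EY_S\le\bigl[(1+\phi I)^m(1+m\phi I)\bigr]^n\le e^{5mn\phi/\tau}.$$

The bound on $N(\beta)$ follows from (3) by optimizing $\tau$. □

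### 3.2. Elastic machines

Let $P\ge\max p_{ij}$, and fix $1\le\nu\le n$ and $L,\delta>0$. Machine $i$ is *elastic* if there is a set $J_i$ of at least $\nu$ untied jobs with best option $i$ such that

$$w_{ij}(s)-w_{ij}(s')\ge(s'-s)/L\tag{6}$$

for all $j\in J_i$ and all $s\le s'$ in $[\lambda_i-\delta,\lambda_i+\delta]\cap\mathbb R_+$. It is *loose* if $c_i-\Lambda_i^*\ge(\nu+m)P$, in which case $\lambda_i=0$.

Given an assignment, compress each job $j$ on machine $i$ by $v_{ij}(\lambda_i)$, and write the resulting load as $\Lambda_i^*+\Delta_i$.

**Proposition 2.** *Suppose that machine $i$ is elastic, that the assignment places $J_i$ on it, and that $|\Delta_i|\le\nu\delta/L$. By changing only the compressions of jobs in $J_i$, one can achieve $\Lambda_i\le c_i$ and*

$$\sum_jx_{ij}b_{ij}(v_{ij})+\lambda_i(c_i-\Lambda_i)\le L\Delta_i^2/\nu .$$

**Proof.** Compress the jobs of $J_i$ by $v_{ij}(s)$. Move $s$ away from $\lambda_i$, upward if $\Delta_i>0$ and downward if $\Delta_i<0$, until the load equals $\Lambda_i^*$ or $s$ has decreased to zero. Then $\Lambda_i\le\Lambda_i^*$, and (6) gives $|s-\lambda_i|\le L|\Delta_i|/\nu$.

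By (2), job $j\in J_i$ contributes at most $|s-\lambda_i|\,|w_{ij}(s)-w_{ij}(\lambda_i)|$. The last term equals $\lambda_i(\Lambda_i^*-\Lambda_i)$. It vanishes unless $s=0$, in which case $\lambda_i=|s-\lambda_i|$. The total is therefore at most $|s-\lambda_i||\Delta_i|$. □

Elasticity also keeps the prices almost constant throughout the tree, which confines branching to a few jobs.

**Proposition 3.** *Suppose that at most $m$ jobs are tied and that every machine is elastic or loose, with $\delta\ge3mLP/\nu$. Let $\gamma=mLP^2/\nu$. Then*

$$z_0-z^*\le\gamma,\qquad T_0\le5m\,\frac n\nu\,N(7\gamma)^2 .$$

**Proof.** Round the tied jobs independently according to $x^*$. This gives an assignment of zero reduced cost with $\mathbb E\sum_i\Delta_i^2\le mP^2$. Choose an outcome with $\sum_i\Delta_i^2\le mP^2$. Loose machines remain feasible and contribute nothing to (1). Applying Proposition 2 to the other machines gives $z_0-z^*\le\gamma$. Consequently, the right side of (1) is at most $\gamma$ at every branched node.

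Call a job *marginal* if two of its options have reduced cost at most $7\gamma$, and let $M$ be the number of such jobs. Changing one marginal job in a fixed assignment of zero reduced cost shows that $M\le N(7\gamma)$. We claim that if $M<\nu/2$, only marginal jobs are branched on.

Let $(x,y)$ be the solution at a branched node, and let $\theta\ge0$ be optimal multipliers for its capacity constraints. They exist because $F_0$ is concave and Lipschitz and the constraints are linear. Since $(x,y)$ maximizes the Lagrangian of the node, $v_{ij}=v_{ij}(\theta_i)$ whenever $x_{ij}>0$, and all options in the support of a job have the same value $\pi_{ij}(\theta)$. By (1), nonmarginal jobs place total weight at most $1/7$ outside their best options.

Put $\delta_0=3\gamma/P\le\delta$. On an elastic machine, more than $\nu/2$ jobs of $J_i$ have $x_{ij}\ge1/2$. If $|\theta_i-\lambda_i|\ge\delta_0$, then by (2) and (6) these jobs contribute at least

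$$\frac\nu4\cdot\frac{\delta_0^2}{2L}=\frac{9m}{8}\gamma>\gamma$$

to (1), which is impossible. On a loose machine the root solution uses no compression. Its load at the node is thus at most $\Lambda_i^*+P(\nu/2+1/7)<c_i$, and $\theta_i=\lambda_i=0$.

Hence $\|\theta-\lambda\|_\infty<\delta_0$. The reduced costs in the support of a job therefore differ by at most $2P\delta_0=6\gamma$, and the smallest is at most $\gamma$. A job with a fractional variable has two options in its support, so it is marginal. This proves the claim.

We may now take $d=mM$ in (4) if $M<\nu/2$, and $d=mn$ otherwise. In both cases $d\le2m(n/\nu)N(7\gamma)$, and the bound follows. □

These propositions already give a smoothed bound, in which only the profits are random. Let $q\ge2$, $L=\max f_{ij}''(u_{ij})$, $\delta=3mLP/\nu$ and $c_i\ge2(\nu+m)P$. Suppose that jobs become unprofitable before reaching their compression limits, in the sense that $f_{ij}'(u_{ij})\ge\delta$ and $h_{ij}\le g_{ij}(f'_{ij}(u_{ij})-\delta)$ always.

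A machine that is not loose then almost surely carries at least $\nu$ untied jobs. Each has $\lambda_i+\delta<f'_{ij}(u_{ij})$ and so satisfies (6). For profits as in Proposition 1 we obtain

$$\mathbb ET_0\le5m(m+1)^{2m}\,\frac n\nu\,\exp\Bigl(17mP\sqrt{\phi Ln/\nu}\Bigr),$$

which depends on $n$ only through $n/\nu$.

### 3.3. The random model

Let $W(s)$ be the expected processing time of a random job on its best option when every machine has price $s$. A rejected job contributes zero. Define

$$\bar s=3q\Bigl(\frac8{q+4}\Bigr)^{(q-1)/q},\qquad \kappa_c=\tfrac12W(\bar s).\tag{7}$$

To interpret $\bar s$, let $Q$ be the support of the data $(h,k,p,u)$ of one machine-job pair. It is a full-dimensional polytope. The number $\bar u=(8/(q+4))^{1/q}$ lies in $[0.8,2.4]$. So, with $\bar p=1.25\bar u$, the point $\bar\omega=(6,3,\bar p,\bar u)$ belongs to $Q$. It satisfies $f'(\bar u)=\bar s$ and $g(\bar s)=6$. At every price below $\bar s$, this pair is profitable and not fully compressed.

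Conversely, every point of $Q$ satisfies

$$s>\bar s\ \text{ and }\ h\ge g(s)\quad\Longrightarrow\quad f'(u)<s.\tag{8}$$

Indeed, $f'(u)\ge s>\bar s$ would force $u>\bar u$ and $p>\bar p$. Using $v(s)\le0.8p$, we would get

$$g(s)=s\bigl(p-(1-1/q)v(s)\bigr)>\bar s\bar p\,(0.2+0.8/q)=6 .$$

We say that a job *resembles $\omega\in Q$ on a set of machines* if its data on those machines are near $\omega$, and its data on the other machines are near $\omega$ with $h$ replaced by $2$. This has positive probability however small the fixed neighborhoods are.

**Proposition 4.** *In the random model, $0<\kappa_c<1$, and $W(s)=2\kappa$ has a unique solution $s^*>0$. It satisfies $s^*<\bar s$ if $\kappa>\kappa_c$, and $s^*>\bar s$ if $\kappa<\kappa_c$. For each fixed $\eta>0$,*

$$\Pr\bigl(\|\lambda-s^*\mathbf 1\|_\infty>\eta\bigr)\le e^{-\Omega_\eta(n)}.$$

**Proof.** At fixed prices ties have probability zero, so $W$ is continuous. We have $W(0)=2$, and $W(30)=0$ because $g(s)\ge0.2s$. Lowering $k$ in $\bar\omega$ shows that $W(\bar s)>0$.

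The processing time of each job is nonincreasing in $s$, being minus the derivative of the convex function $\max_i\pi_{ij}(s\mathbf1)$. If $0<s<s'<\bar s$, it strictly decreases from $s$ to $s'$ for jobs resembling $\bar\omega$ on machine 1. If $\bar s\le s<s'$ and $W(s)>0$, then by connectedness some point of $Q$ has its break-even price $g^{-1}(h)$ in $(s,s')$. Jobs resembling that point on all machines are accepted at $s$ and rejected at $s'$. Thus $W$ strictly decreases while it is positive, which proves the assertions on $\kappa_c$ and $s^*$.

The function $D/n$ is an average of $n$ independent, identically distributed functions. Its mean $\overline D$ has partial derivatives $2\kappa/m-A_i(\theta)$, where $A_i$ is the expected load of one job on machine $i$. The function $A_i$ is nondecreasing in the other prices, and $A_i(s\mathbf 1)=W(s)/m$.

At a minimizer $\theta$ of $\overline D$ we have $A_i(\theta)\le2\kappa/m$, with equality if $\theta_i>0$. The smallest coordinate gives $W(\theta_{\min})\le2\kappa$, so $\theta_{\min}\ge s^*$. The largest then gives $W(\theta_{\max})\ge2\kappa$, so $\theta_{\max}\le s^*$. Hence $s^*\mathbf1$ is the unique minimizer.

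Finally, all minimizers of $D$ lie in $[0,30]^m$, where the averaged functions are uniformly bounded and Lipschitz. Hoeffding's inequality on a finite net shows that $D/n$ is within any fixed tolerance of $\overline D$ on this cube, except with exponentially small probability. □

**Proposition 5.** *In the random model with $\kappa_c<\kappa<1$,*

$$\mathbb E(z_0-z^*)=O(1/n)\qquad\text{and}\qquad \mathbb ET_0=O(1).$$

**Proof.** Choose $0<\delta\le1/6$ with $[s^*-2\delta,s^*+2\delta]\subset(0,\bar s)$. Let $J_i$ consist of the jobs resembling $\bar\omega$ on machine $i$ alone, for sufficiently small neighborhoods. If $\|\lambda-s^*\mathbf1\|_\infty\le\delta$, these jobs have best option $i$, and their other reduced costs exceed a positive constant. Their compression limits are inactive on the chosen price interval, so (6) holds with a constant $L$.

By Proposition 4 and Chernoff's bound, there is a constant $\rho>0$ such that these sets make all machines elastic, with $\nu=\rho n$, on an event $\mathcal E$ of probability $1-e^{-\Omega(n)}$. For large $n$, Proposition 3 applies on $\mathcal E$ with $P=3$ and $\gamma=O(1/n)$. Proposition 1, applied conditionally on $(k,p,u)$ with $\phi=1/4$, gives $\mathbb EN(7\gamma)^2=O(1)$. Hence $\mathbb E[T_0\mathbf 1_{\mathcal E}]=O(1)$.

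Rejecting the tied jobs in $x^*$ shows that $z_0-z^*\le6m$ almost surely. Together with the bound $\gamma$ on $\mathcal E$, this proves the first assertion. By (4) it also gives $T_0\le1+2mnN(6m)$. Proposition 1 and the Cauchy–Schwarz inequality now yield

$$\mathbb E[T_0\mathbf 1_{\mathcal E^c}]\le e^{O(\sqrt n)}e^{-\Omega(n)}=o(1).\qquad\square$$

## 4. Large trees

We now show that both the full exponent and the capacity threshold matter. Both arguments need a supply of jobs that are nearly indifferent between two options.

**Proposition 6.** *In the random model, let $i\ne i'$ be options. If one of them is $0$, assume that $h<g(s^*)$ somewhere on $Q$. There is a constant $C$ such that, for every sequence $K=K(n)$ with $\ln n\le K\le n/C$, whp at least $K$ untied jobs have best option $i$ and $r_{i'j}\le CK/n$.*

**Proof.** Since $W(s^*)>0$, some interior point $\omega$ of $Q$ has $h>g(s^*)$. If one of the options is $0$, choose instead an interior point with $h=g(s^*)$, which exists by continuity. Consider jobs resembling $\omega$ on the machines among $i,i'$. For $\theta$ near $s^*\mathbf1$, they prefer $i$ and $i'$ to all other options by a constant margin.

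By varying one uniformly distributed profit, we see that a job is of this kind and satisfies $\pi_{ij}(\theta)-\pi_{i'j}(\theta)\in[\beta/3,2\beta/3]$ with probability $\Omega(\beta)$. This holds uniformly for such $\theta$ and for $0<\beta\le\beta_0$, where $\beta_0\le1$ is a constant.

Take $\beta=C_1K/n$ with $C_1$ large, and put $C=C_1/\beta_0$. By Chernoff's bound, there are fewer than $K$ such jobs with probability at most $n^{-m-1}$. Take a union bound over a grid of prices of mesh $1/n$ near $s^*\mathbf 1$. By Proposition 4, whp $\lambda$ is within $1/n$ of a grid point. Moving to $\lambda$ changes each difference by at most $6/n<\beta/3$. □

### 4.1. Partial strengthening

A *certificate of accuracy $\zeta$* for $\mathrm{MJ}_\varepsilon$ is a family of convex subsets of the relaxation, in the variables $(x,y)$, that covers all feasible solutions and on each member of which $F_\varepsilon\le z^*+\zeta$.

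The leaves of a completed search tree form a certificate of accuracy zero. This remains true for general disjunctions in $(x,y)$, including branching on $y$, and for cuts in $(x,y)$ that are valid at their nodes. Cuts involving $t$, such as those of [2], are not covered. Our lower bound uses the midpoint technique, which also appears in lower bounds for general trees [12] and for mixed-integer convex formulations [13].

**Proposition 7.** *Consider the random model with $\kappa_c<\kappa<1$, and assume $m\ge2$ or $\kappa<1/2$. There are constants $\alpha,C'>0$ such that the following holds whp whenever $0<\varepsilon=\varepsilon(n)\le q-1$ and $\varepsilon n/\ln n\to\infty$. Every certificate of accuracy $\alpha\varepsilon^2n$ has at least $e^{\alpha\varepsilon n}$ members, and*

$$e^{\alpha\varepsilon n}\le T_\varepsilon\le e^{C'\varepsilon n}.$$

**Proof.** We work on the event $\mathcal E$ from the proof of Proposition 5. Put $i'=2$ if $m\ge2$, and $i'=0$ otherwise. In the latter case $h<g(s^*)$ somewhere on $Q$, since otherwise almost every job would be accepted and $2\kappa=W(s^*)\ge\mathbb E(p-u)=1$.

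Let $K=\lceil\eta\varepsilon n\rceil$ for a small constant $\eta$. By Proposition 6, whp there is a set $A$ of $K$ untied jobs with best option 1 and $r_{i'j}\le CK/n$. For small $\eta$ it is disjoint from all the sets $J_i$.

Fix an assignment of zero reduced cost, and for $S\subseteq A$ move the jobs of $S$ to option $i'$. Then $|\Delta_i|\le3(K+m)\le\nu\delta/L$ for small $\eta$ and large $n$. Proposition 2 and (1) give a feasible solution $X_S$ with

$$F_0(X_S)\ge z_0-C_2K^2/n,$$

where $C_2$ does not depend on $\eta$.

Suppose that $|S\triangle S'|\ge K/4$, and let $X$ be the midpoint of $X_S$ and $X_{S'}$. By concavity, $F_0(X)$ obeys the same lower bound. For $j\in S\triangle S'$, the point $X$ has $x_{1j}=1/2$ and $v_{1j}=v_{1j}(\lambda_1)$, and the latter exceeds a positive constant. Hence

$$F_\varepsilon(X)-F_0(X)=\sum_{i,j}(x_{ij}-x_{ij}^{1+\varepsilon})f_{ij}(v_{ij})\ge2\alpha_1\varepsilon K,$$

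where $\alpha_1>0$ does not depend on $\eta$. For $\eta\le\alpha_1/(2C_2)$ and large $n$, it follows that $F_\varepsilon(X)\ge z_0+\alpha_1\eta\varepsilon^2n$. No member of a certificate of accuracy less than $\alpha_1\eta\varepsilon^2n$ can therefore contain both $X_S$ and $X_{S'}$.

By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of the subsets of $A$. A greedy choice thus gives at least $e^{K/8}$ subsets at pairwise distance at least $K/4$. This proves both lower bounds.

For the upper bound, put $B=3(2.4)^q\ge\max f_{ij}(u_{ij})$ and $\tau=1/(2B\varepsilon)$. At a branched node let $R=\sum x_{ij}r_{ij}$. We use (1), the inequalities $F_\varepsilon\ge z^*$ and $1-x^\varepsilon\le\varepsilon\ln(1/x)$, and then Jensen's inequality for each job, to get

$$R\le\gamma+B\varepsilon\sum_{i\ge0,\,j}x_{ij}\ln\frac1{x_{ij}}\le\gamma+B\varepsilon\bigl(\tau R+\ln Z(\tau)\bigr).$$

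Thus $\tau R\le2\tau\gamma+\ln Z(\tau)$. By (3) and (4),

$$T_\varepsilon\le1+2mn\,e^{2\tau\gamma}Z(\tau)^2 .$$

Here $\tau\gamma=o(1)$, and $\mathbb EZ(\tau)^2\le e^{O(\varepsilon n)}$ by Proposition 1. Markov's inequality completes the proof. □

### 4.2. Tight capacities

**Proposition 8.** *In the random model with $0<\kappa<\kappa_c$, there is a constant $\alpha>0$ such that whp*

$$z_0-z^*>\alpha\ln^2n/n\qquad\text{and}\qquad T_0\ge n^{\Omega(1)}.$$

**Proof.** We have $s^*>\bar s$. By (8) and compactness, there is $0<\eta<s^*/2$ such that, on $Q$, the conditions $|s-s^*|\le\eta$ and $h-g(s)\ge-\eta$ imply $f'(u)\le s-\eta$. Put $\beta=\alpha\ln^2n/n$ and $\beta'=(1+30/\eta)\beta$, and let $n$ be large.

Suppose that $\|\lambda-s^*\mathbf1\|_\infty\le\eta$ and $z_0-z^*\le\beta$. Every machine-job pair used by an optimal solution has $\pi_{ij}(\lambda)\ge-\beta$. So $v_{ij}(\lambda_i)=u_{ij}$ and $b_{ij}(v)\ge\eta(u_{ij}-v)$. By (1), unused compression and idle time together amount to at most $\beta/\eta$.

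Compressing all accepted jobs fully and using (1) again, we find that the following event $\mathcal B$ occurs: some feasible, fully compressed assignment has value at least $z_0-\beta'$ and idle time at most $\beta'$ on machine 1.

Let $\mathcal B_j$ be the event that such an assignment exists with job $j$ on machine 1. Since $c_1\ge\kappa n/m$, the event $\mathcal B$ implies $\Omega(n)$ of the events $\mathcal B_j$. By symmetry, $\Pr(\mathcal B)=O(\Pr(\mathcal B_n))$.

Condition on all data except the profits and $u_{1n}$. This fixes the capacities, and $\xi=p_{1n}-u_{1n}$ is uniform on an interval of length between $0.6$ and $1.8$. Let $\mathcal I_\xi$ be the instance obtained by deleting job $n$ and reducing $c_1$ by $\xi$. Denote its dual function, prices and relaxation value by $D_\xi$, $\lambda(\xi)$ and $z(\xi)$. On $\mathcal B_n$, this instance has a feasible, fully compressed assignment $\sigma$ of value at least $z(\xi)-\beta'$, with idle time at most $\beta'$ on machine 1.

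Divide the range of $\xi$ into $R=\lceil\sqrt n\rceil$ equal cells, and let $[\xi^-,\xi^+]$ be the cell containing $\xi$. The function $D_\xi(\theta)$ depends on $\xi$ only through the term $-\xi\theta_1$. Comparing optimality inequalities shows that $\lambda_1(\xi)$ is nondecreasing and that

$$0\le\chi:=D_\xi(\lambda(\xi^-))-z(\xi)\le\frac2R\bigl(\lambda_1(\xi^+)-\lambda_1(\xi^-)\bigr).$$

Since $0\le\lambda_1\le30$, averaging over the cells gives $\mathbb E\chi\le60/n$. Thus $\Pr(\chi>\beta')=o(1)$.

If $\chi\le\beta'$, then (1), applied to $\mathcal I_\xi$ at prices $\lambda(\xi^-)$, shows that $\sigma$ is among the assignments counted by $N(2\beta')$ for $\mathcal I_{\xi^-}$. This list depends only on the profits and the cell. By Proposition 1, its expected length is $O(n^{1/4})$ if $\alpha$ is small. Given the profits and the cell, each listed assignment has idle time in $[0,\beta']$ on machine 1 with probability at most $\beta'R/0.6$. Therefore

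$$\Pr(\mathcal B_n)\le o(1)+O(n^{1/4}\beta'R)=o(1),$$

which proves the gap bound.

For the tree size we use a balancing argument in the manner of Jeroslow [14]. The point $\bar\omega$ is unprofitable at $s^*$, so Proposition 6 applies to the pairs $(i,0)$ and $(0,i)$ and whp supplies at least $\ln n$ jobs for each. Let $K=\lfloor\alpha'\ln n\rfloor$ with $\alpha'$ small. For every machine $i$, select

* $K$ jobs with best option $i$ and $r_{0j}\le C\ln n/n$, and
* $K$ jobs with best option $0$ and $r_{ij}\le C\ln n/n$,

with all $2mK$ jobs distinct. Call the corresponding variables $x_{ij}$ *free*.

Fix an assignment $\hat\sigma$ of zero reduced cost. Consider a node that fixes at most $K/20$ free variables and whose other fixings agree with $\hat\sigma$. Impose its fixings on $\hat\sigma$ and use the compressions $v_{ij}(\lambda_i)$. Since $\lambda_i>0$, we have $\Lambda_i^*=c_i$, so each load differs from $c_i$ by at most $3m+0.15K$. Processing times are at least $0.2$, so the unfixed free variables can move each load continuously by $0.19K$ in either direction.

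For large $n$, the relaxation at this node therefore contains a point with every machine full. By (1), its value is at least $z_0-2mKC\ln n/n$, which exceeds $z^*$ if $2m\alpha'C\le\alpha$. So the node is not a leaf. Following both children at branchings on free variables, and the child agreeing with $\hat\sigma$ at all other branchings, we find at least $2^{\lfloor K/20\rfloor}=n^{\Omega(1)}$ nodes. □

We do not prove a matching upper bound for $\kappa<\kappa_c$, and we leave the case $\kappa=\kappa_c$ open.

## 5. Comparison with the computational experiments

The experiments in [1] use $q\in\{2,3\}$, $m\in\{1,5,10\}$ and $\kappa\in\{0.1,0.2\}$. The processing time of a job is at most the sum of its times on the machines where it is profitable. Hence (7) gives $\kappa_c(m,q)\le m\,\kappa_c(1,q)$. A rough numerical integration, used in none of the proofs, gives $\kappa_c(1,2)<0.02$ and $\kappa_c(1,3)<0.01$. This places every tested setting above the threshold, except possibly $q=2$, $m=10$, $\kappa=0.1$.

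The table reproduces the average node counts of [1] for $q=3$, $m=1$ and $\kappa=0.1$. An asterisk marks runs stopped by the time limit.

| $n$ | CMJ1 ($\varepsilon=2$) | CMJ2′ ($\varepsilon=1$) | CMJ2 ($\varepsilon=0$) |
|---:|---:|---:|---:|
| 50 | 1,760 | 518 | 8 |
| 100 | 35,302 | 5,556 | 13 |
| 200 | 181,625* | 88,516* | 0 |

These counts follow the pattern of Propositions 5 and 7. The comparison is qualitative, since the solver used in [1] is more elaborate than the algorithm analyzed here.

For $m=5$ and $m=10$, the reported counts for CMJ2 mostly still increase up to $n=200$, and our constants grow too quickly with $m$ to be informative at these sizes. Proposition 5 shows that, above the threshold, the expected tree size of best-bound search nevertheless remains bounded as jobs are added.
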